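# Spectral clustering needs polynomial degrees in the high-dimensional stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohe, Chatterjee and Yu [*Ann. Statist.* **39** (2011) 1878–1915] bounded the error of spectral clustering through three features of a blockmodel: the minimum degree $d$, the smallest absolute nonzero eigenvalue $\lambda$ of the population Laplacian, and the size $P$ of the largest block. They left open whether the algorithm recovers every node and how far their nearly linear degree condition can be lowered. Later work on balanced models suggests that logarithmic degrees should suffice when $\lambda$ is constant.

We show that they do not, and we find the sharp exponent. For fixed $\lambda<1/\sqrt2$, the threshold for exact recovery over all blockmodels is $d=n^{1/(q_\lambda+1)+o(1)}$, with an explicit $q_\lambda>2$. For example, it is $n^{1/5+o(1)}$ when $\lambda=1/3$. Below the threshold, a model with $O(\log n)$ blocks makes every local optimum of $k$-means miscluster at least a constant times $nd^{1-q_\lambda}$ nodes. For $\lambda>1/\sqrt2$, logarithmic degrees suffice. When $\lambda\to0$ and $d\lambda^2\ge(\log n)^5$, the threshold is $d^3\lambda^4=P^{1+o(1)}$. The exponents come from a sharp $L^q$ inversion inequality for reversible Markov chains.

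## 1. Introduction

A large network rarely divides into groups of one size. The same social network can contain a community with millions of members and a club with a hundred. A clustering method for such data should not let a very small community spoil its conclusions about a very large one.

Rohe, Chatterjee and Yu (2011) analyzed spectral clustering in a setting that permits this variety. The number of blocks may grow, their sizes are unrestricted, and the connection probabilities may form any symmetric matrix of full rank. With $\tau=d/n$, their Theorem 3.1 assumes that $\tau^2>2/\log n$ and $n^{-1/2}(\log n)^2=O(\lambda^2)$. It bounds the number of misclustered nodes by

$$o\left(\frac{P(\log n)^2}{\lambda^4\tau^4n}\right).$$

This paper determines how far such a theorem can be improved. Under their assumptions the algorithm makes no errors at all. However, exact recovery can fail at degrees as large as $n^{1/3-\epsilon}$, even with a constant eigengap and with all expected degrees of the same order.

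### 1.1. Spectral clustering

Let $W$ be the adjacency matrix of a graph on $n$ nodes, let $D$ be the diagonal matrix of the degrees $D_i$, and put $L=D^{-1/2}WD^{-1/2}$. An isolated node receives a zero row. We study the algorithm of Rohe, Chatterjee and Yu without modification.

> 1. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the $k$ eigenvalues of $L$ of greatest magnitude.
> 2. Return a partition of the rows of $X$ that minimizes the $k$-means objective.

Call a partition into at most $k$ clusters *stable* if every row is at least as close to the mean of its own cluster as to any other cluster mean. Global optima and fixed points of Lloyd's algorithm are stable. Our upper bounds concern global optima, and our lower bounds cover every stable partition.

### 1.2. Statistical estimation

The 2011 bound has been improved in two directions. The first combines matrix concentration [Oliveira (2009)] with the Davis–Kahan theorem. This allows logarithmic degrees and gives error bounds inversely proportional to the signal-to-noise ratio $d\lambda^2$ [Qin and Rohe (2013), Lei and Rinaldo (2015)].

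The second direction studies eigenvectors entry by entry [Abbe et al. (2020), Lei (2019)]. The closest positive result is that of Su, Wang and Zhang (2020). They prove exact recovery for the algorithm above when all blocks have size of order $n/k$ and $k$ grows slowly. Mao and Zhang (2023) treat a related algorithm in the symmetric model with many blocks. The closest lower bound is that of Zhang (2024), who finds matching exponential error rates for adjacency spectral clustering with a fixed number of comparable blocks. Recent work also modifies the clustering step, to improve robustness to unequal sizes [Liu, Wang and Wang (2026)] or to match an oracle classifier [Zhou (2026)].

These results suggest that polynomial error bounds are an artifact of their proofs. The familiar failures of spectral clustering point the same way, since they occur when the noise in the matrix is comparable to the eigengap [Krzakala et al. (2013)]. In our examples the noise can be polynomially smaller than the eigengap, and the polynomial error rate is nevertheless real. To our knowledge, neither this failure nor its threshold has been described before.

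Section 2 solves an extremal problem for Markov chains. Section 3 turns the solution into matching bounds for spectral clustering. Section 4 shows that another polynomial-time method recovers the constant-eigengap examples exactly. Section 5 discusses what remains open, and the appendices contain the proofs.

### 1.3. Preliminaries

The nodes are divided into nonempty blocks $V_1,\dots,V_k$ with sizes $n_a$ and indicator vectors $\mathbf 1_a$. Let $Z=[\mathbf 1_1,\dots,\mathbf 1_k]$, let $B\in[0,1]^{k\times k}$ be symmetric and invertible, and put $\mathscr W=ZBZ^T$. The $W_{ij}$, $i<j$, are independent Bernoulli$(\mathscr W_{ij})$ variables, and $W_{ii}=0$. The population degrees and Laplacian are

$$d_i=\sum_j\mathscr W_{ij},\qquad \mathscr D=\operatorname{diag}(d_i),\qquad \mathscr L=\mathscr D^{-1/2}\mathscr W\mathscr D^{-1/2}.$$

We write $d_a$ for the common value of $d_i$ on $V_a$.

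**Definition 1.** The class $\mathcal S(n,d,\lambda,P)$ consists of the blockmodels on $n\ge2$ nodes in which every $d_i\ge d$, every $n_a\le P$, and every nonzero eigenvalue of $\mathscr L$ has absolute value at least $\lambda$. The subclass with $B$ positive definite is $\mathcal S^+(n,d,\lambda,P)$. We take $P\le n$ to be an integer.

**Definition 2.** The error of a partition, $\operatorname{err}$, is the number of nodes with the wrong label under the best matching of clusters to blocks. *Exact recovery* means $\operatorname{err}=0$.

Rohe, Chatterjee and Yu count the nodes whose cluster mean is far from its population position. If there are no such nodes, their Lemma 3.2 gives $\operatorname{err}=0$. A failure of exact recovery in our sense is therefore also a failure in theirs.

The orthogonal projection onto the span of the $\mathbf 1_a$ is $\Pi$, and $\hat\Pi=XX^T$. The pseudoinverse of $\mathscr L$ is $\mathscr L^+$. An unmarked norm is the Euclidean or spectral norm. The positive constants $c,C$ may change between lines.

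## 2. Inverting a reversible Markov chain

A blockmodel defines a Markov chain on its blocks,

$$T_{ab}=B_{ab}n_b/d_a,\qquad \pi_a\propto n_ad_a.$$

The chain is reversible with respect to $\pi$, and its eigenvalues are the nonzero eigenvalues of $\mathscr L$.

The following heuristic, made precise in Lemma B.2, explains why $T^{-1}$ matters. For $i\in V_a$, the number $(\hat\Pi\mathbf 1_a)_i$ measures how well row $i$ of $X$ aligns with the mean row of its block. Its population value is one. Let $f=T^{-1}e_a$, and let $f_j$ be the value of $f$ at the block of node $j$. To first order,

$$(\hat\Pi\mathbf 1_a)_i\approx\frac1{d_a}\sum_jW_{ij}f_j. \tag{2.1}$$

A single neighbor with $f_j\ll-d$ can thus outweigh all the others. If $T^{-1}$ is bounded on $L^q(\pi)$, such nodes carry a fraction $O(d^{-q})$ of the stationary mass. So the problem is to find the exponents $q$ for which an eigengap controls $T^{-1}$.

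For $2\le q<\infty$ define

$$\psi(q)=\max_{g\ge1}\frac{1-g^{1-q/2}}{\sqrt{(1+g)(1+g^{1-q})}},\qquad \psi(\infty)=\frac1{\sqrt2}. \tag{2.2}$$

For $g>1$, the ratio increases strictly with $q$, from zero toward $(1+g)^{-1/2}$. It vanishes at $g=1$, and it tends to zero as $g\to\infty$, uniformly in $q$. Hence $\psi$ is a continuous increasing bijection from $[2,\infty]$ to $[0,1/\sqrt2]$. For $0<\lambda<1/\sqrt2$, put $q_\lambda=\psi^{-1}(\lambda)$.

**Theorem 2.1.** *Let $T$ be a finite stochastic matrix, reversible with respect to a positive vector $\pi$, and let $2\le q\le\infty$.*

1. *If every eigenvalue is at least $\lambda>\psi(q)^2$, then $\|T^{-1}\|_{L^q(\pi)}\le(\lambda-\psi(q)^2)^{-1}$.*
2. *If every eigenvalue has absolute value at least $\lambda>\psi(q)$, then $\|T^{-1}\|_{L^q(\pi)}\le(\lambda^2-\psi(q)^2)^{-1}$.*

The next lemma describes the extremal chains. Its parameter $\sigma$ is needed only when the eigengap tends to zero.

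**Lemma 2.1.** *Fix $q>2$ and let $g>1$ attain (2.2). There are $c,C_0>0$ with the following property. For every odd $m\ge1$ and every $\sigma\in(0,1]$, there is a reversible chain with at most $2m+2$ states whose eigenvalues have absolute value at least $\sigma\psi(q)$. It has a stationary distribution $\pi$ and two states $a\ne b$ such that, with $f=T^{-1}e_a$,*

1. *$f(b)\le-g^m/\sigma^2$, while $|f(a)|\le C_0$ and $(T|f|)(a)\le C_0$;*
2. *$\pi_a\ge c$ and $T_{ab}\ge c\sigma^2g^{-qm}$;*
3. *$\pi_x\ge c\sigma^2g^{-qm}$ and $T_{xy}/\pi_y\le C_0g^{qm}$ for all states $x,y$.*

*For $\sigma=1$, there is also a reversible chain with $m+1$ states that satisfies 1–3 and has all eigenvalues at least $\psi(q)^2$.*

Appendix A proves both statements.

**Example.** Take $\sigma=1$. The chain is a walk on a cycle whose stationary masses fall by a factor of about $g^q$ every two steps. The function $f$ is multiplied by $-g$ every two steps. The last edge of the cycle joins a tiny state, where $f$ is huge, to a large state.

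For any $q'>q$, we have $\|f\|_{L^{q'}(\pi)}^{q'}\ge cg^{(q'-q)m}\to\infty$ as $m\to\infty$. Neither threshold in Theorem 2.1 can therefore be lowered.

It is classical that exponential volume growth can make $L^q$ spectra depend on $q$ [Davies, Simon and Taylor (1988)]. The proof of Theorem 2.1 uses a two-point inequality, a method familiar from the study of Markov semigroups [Liskevich and Perelmuter (1995)]. The endpoint constants $1/2$ and $1/\sqrt2$ also appear in Nikolski's (1999) work on inversion in measure algebras.

## 3. The stochastic blockmodel

The first main result turns these chains into graphs on which spectral clustering fails. The parameters $d,\lambda,P$ may depend on $n$.

**Theorem 3.1.** *Fix $q>2$. There are $c,C>0$, depending only on $q$, for which the following holds. Let $\lambda=\psi(q)$. If $q\le5/2$, any $0<\lambda\le\psi(q)$ is also allowed. Assume that*

$$d\lambda^2\ge(\log n)^{2q}\qquad\text{and}\qquad Cd\,(d\lambda^2)^q\le P\le n. \tag{3.1}$$

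*For large $n$, the class $\mathcal S(n,d,\lambda,P)$ contains a model with $k\le C(\log n+n/P)$ and all $d_i\in[d,2d]$ in which, with probability tending to one, every stable partition satisfies*

$$\operatorname{err}\ge cP\,(d\lambda^2)^{1-q}.$$

*The same conclusion holds for $\mathcal S^+(n,d,\lambda,P)$ with $\lambda=\psi(q)^2$.*

The proof is in Appendix D. The first condition in (3.1) says that the signal is strong. The second leaves room for the smallest blocks of the cycle. The statement for $\mathcal S^+$ shows that the failure does not depend on negative eigenvalues.

The second main result shows that these examples are extremal.

**Theorem 3.2.** *Fix $2\le q<\infty$. For a model in $\mathcal S(n,d,\lambda,P)$ put $\gamma=\lambda-\psi(q)$. For a model in $\mathcal S^+(n,d,\lambda,P)$ one may instead put $\gamma=\lambda-\psi(q)^2$. There is $C=C(q)$ such that, if $\gamma>0$ and $d\gamma^q\ge C\log n$, then:*

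1. *$\mathbb E\operatorname{err}\le CPk^2\gamma^{-q}(\log n/d)^{q-1}+n^{-2}$.*
2. *If also $d\gamma^2\ge C(P/d)^{1/q}\log n$, then $\mathbb P(\operatorname{err}>0)\le n^{-2}$.*

**Theorem 3.3.** *If $\lambda>1/\sqrt2$ and $d\ge C(\lambda)\log n$, then $\mathbb P(\operatorname{err}>0)\le n^{-2}$ for every model in $\mathcal S(n,d,\lambda,P)$. For $\mathcal S^+$, it suffices that $\lambda>1/2$. For arbitrary $\lambda>0$, the conclusion holds when $d\ge C(\lambda,k)\log n$.*

Appendix C proves both theorems. The last sentence shows that failure with a constant eigengap is a high-dimensional effect. Unequal block sizes alone cannot produce it when $k$ is bounded.

**Corollary 3.1** (Constant eigengap). *Fix $0<\lambda<1/\sqrt2$ and $0<\alpha<1$, and let $d=n^\alpha$.*

1. *If $\alpha>1/(q_\lambda+1)$, exact recovery has probability tending to one, uniformly over $\mathcal S(n,d,\lambda,n)$.*
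2. *If $\alpha<1/(q_\lambda+1)$, it has probability tending to zero for some models in this class. Among the models with $k\le(\log n)^2$, the largest expected error is $n^{1-\alpha(q_\lambda-1)+o(1)}$.*

*For $\mathcal S^+$ and $\lambda<1/2$, the same holds with $q_{\sqrt\lambda}$ in place of $q_\lambda$.*

To see this, use Theorem 3.1 with $q=q_\lambda$ and Theorem 3.2 with $q<q_\lambda$ arbitrarily close to $q_\lambda$. Table 1 lists some values.

**Table 1.** *Degree threshold for exact recovery. Powers of $n$ omit a factor $n^{o(1)}$, and decimals are rounded.*

| $\lambda$ | $\downarrow0$ | $0.221$ | $1/3$ | $0.525$ | $>1/\sqrt2$ |
|---|---|---|---|---|---|
| $q_\lambda$ | $\downarrow2$ | $3$ | $4$ | $9$ | – |
| Threshold | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $n^{1/10}$ | $O(\log n)$ |

The transition is discontinuous. Just below the threshold, the worst model has about $d^2$ errors. Above it, there are none.

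**Corollary 3.2** (Vanishing eigengap). *Suppose that $\lambda\to0$ and $d\lambda^2\ge(\log n)^5$. Fix $\epsilon\in(0,1)$.*

1. *If $d^3\lambda^4\ge CP(\log n)^2$, exact recovery has probability tending to one, uniformly over $\mathcal S(n,d,\lambda,P)$.*
2. *If $d^3\lambda^4\le P^{1-\epsilon}$, some model in this class has $\operatorname{err}\ge P(d\lambda^2)^{-1-\epsilon}$ with probability tending to one.*

These are Theorem 3.2 with $q=2$ and Theorem 3.1 with $q=2+\epsilon/2$. When $P=n$, the model in part 2 has $O(\log n)$ blocks. Thus the rate $1/(d\lambda^2)$ of the Davis–Kahan method cannot be improved by any fixed power for general blockmodels.

**Example.** Under the assumptions of Rohe, Chatterjee and Yu, $d\lambda^2\ge c\sqrt n$ and $P/d\le\sqrt{\log n}$. Theorem 3.2 with $q=2$ and the Borel–Cantelli lemma show that $\operatorname{err}=0$ for all large $n$, almost surely. This answers their consistency question in its original generality.

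With equal blocks and fixed, distinct, positive connection probabilities within and between blocks, $\lambda\asymp1/k$. Exact recovery then holds for $k\le c\sqrt{n/\log n}$.

## 4. Clustering with the squared Laplacian

The examples with constant eigengap are not statistically hard. Rohe, Chatterjee and Yu used the matrix $LL$ as a tool in their proofs. Using it directly, without computing eigenvectors, removes the obstruction. Let

$$\mathcal Y=\{Y\in\mathbb R^{n\times n}:\ Y=Y^T\succeq0,\ Y_{ij}\ge0,\ Y\mathbf 1=\mathbf 1,\ \operatorname{tr}Y\le k\}.$$

This is the relaxation of $k$-means due to Peng and Wei (2007), with the trace constraint written as an inequality.

**Proposition 4.1.** *There is an absolute constant $C$ such that, for every model in $\mathcal S(n,d,\lambda,P)$ with $d\lambda^4\ge C\log n$, the unique maximizer of $\operatorname{tr}(L^2Y)$ over $\mathcal Y$ is $\Pi$, with probability at least $1-n^{-2}$.*

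The proof is in Appendix C. For any fixed $\lambda$, a semidefinite program therefore recovers every block at logarithmic degree.

## 5. Discussion

In the generality considered by Rohe, Chatterjee and Yu, spectral clustering needs more than a large signal-to-noise ratio to recover every node. It also needs degrees large enough that a single edge cannot move a node across a cluster boundary. The function $\psi$ determines this second requirement.

There are three limitations. First, the thresholds are located only up to factors $n^{o(1)}$. In particular, at $\lambda=1/\sqrt2$ we show only that every positive power of $n$ suffices. Second, the upper bound on the number of errors contains a factor $k^2$, so it matches the lower bound only when $k$ is small. The exact recovery thresholds have no such restriction. Third, we do not treat variants that weight the eigenvectors or normalize the rows of $X$, and their thresholds may differ.

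## Appendix A: Proofs for Section 2

**Proof of Theorem 2.1.** Suppose $q<\infty$. Write $\theta=\psi(q)^2$ and $x^{\langle r\rangle}=|x|^r\operatorname{sgn}x$. For real $x,y$,

$$(1-\theta)\big(xy^{\langle q-1\rangle}+x^{\langle q-1\rangle}y\big)+\theta\big(|x|^q+|y|^q\big)\ge2x^{\langle q/2\rangle}y^{\langle q/2\rangle}. \tag{A.1}$$

If $xy\ge0$, this follows from the arithmetic–geometric mean inequality. Otherwise, symmetry and homogeneity reduce it to $x=1$ and $y=-g$ with $g\ge1$. It then reads

$$\theta(1+g)(1+g^{q-1})\ge g^{q-1}(1-g^{1-q/2})^2,$$

which holds by (2.2).

Given a real function $f$, put $h=f^{\langle q/2\rangle}$. Apply (A.1) to $(f(a),f(b))$ and sum with the symmetric weights $\pi_aT_{ab}/2$. Under the assumption of part 1,

$$(1-\theta)\langle Tf,f^{\langle q-1\rangle}\rangle_\pi+\theta\|f\|_{L^q(\pi)}^q\ge\langle Th,h\rangle_\pi\ge\lambda\|f\|_{L^q(\pi)}^q.$$

Hölder's inequality gives $\|Tf\|_{L^q(\pi)}\ge(\lambda-\theta)\|f\|_{L^q(\pi)}$, proving part 1. For part 2, apply part 1 to $T^2$, and note that $T^{-1}=T(T^2)^{-1}$ and that $T$ contracts $L^q(\pi)$. Letting $q\to\infty$ gives the remaining case. ∎

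**Proof of Lemma 2.1.** Put $s=g^{-q}$, so that $g\sqrt s<1$. Let $\sigma_j=1$ for $j<m$ and $\sigma_m=\sigma$. Let $T$ be the random walk on the cycle $a_0,b_0,\dots,a_m,b_m,a_{m+1}=a_0$ with edge weights

$$\omega(a_j,b_j)=\sigma_j^2s^j,\qquad \omega(b_j,a_{j+1})=\sigma_j^2gs^{j+1}\qquad(0\le j\le m).$$

Take $a=a_0$ and $b=b_m$. The total weight at $b_j$ is $\sigma_j^2(1+gs)s^j$. The total weight at $a_j$ lies between $s^j$ and $(1+g)s^j$. The sum of all weights is of constant order. Properties 2 and 3 follow, using $T_{xy}/\pi_y\le1/\max(\pi_x,\pi_y)$ and $T_{bb}=0$.

The eigenvalues of $T$ are plus and minus the singular values of the normalized weight matrix with rows $a_j$ and columns $b_j$. That matrix equals

$$\frac{\Gamma\,(I+N)\operatorname{diag}(\sigma_j)}{\sqrt{(1+g)(1+gs)}}.$$

Here $\Gamma$ is diagonal with entries at least one, and $N$ is a cyclic shift with weights at most $g\sqrt s$. Its singular values are therefore at least

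$$\frac{\sigma(1-g\sqrt s)}{\sqrt{(1+g)(1+gs)}}=\sigma\psi(q).$$

Since $m$ is odd, substitution shows that the solution of $Tf=e_a$ is

$$f(a_j)=0,\qquad f(b_j)=\phi\,\frac{(-g)^j}{\sigma_j^2},\qquad \phi=\frac{1+\sigma^2gs^{m+1}}{1-(gs)^{m+1}}\in[1,C].$$

Also $(T|f|)(a)\le\phi(1+(gs)^{m+1})\le C$. This proves property 1.

For the last assertion, take $\sigma=1$, restrict $T^2$ to $\{a_0,\dots,a_m\}$, and take $a=a_0$ and $b=a_m$. The eigenvalues are at least $\psi(q)^2$. Properties 2 and 3 hold as before, using the path $a_0,b_m,a_m$.

The function $h=T^{-2}e_a=T^{-1}f$ is supported on the $a_j$. Positive definiteness gives $h(a_0)>0$. The equation $Th=f$ at $b_m$ then gives

$$h(a_m)=(1+gs)f(b_m)-gs\,h(a_0)\le-g^m.$$

Finally, $\|h\|_{L^2(\pi)}\le\psi(q)^{-2}\sqrt{\pi_a}$. This bounds both $|h(a)|$ and $(T^2|h|)(a)$ by $\psi(q)^{-2}$. ∎

## Appendix B: Entrywise perturbation

This appendix justifies (2.1) without assumptions on the block sizes or the largest degree. It uses the leave-one-out method, as in Abbe et al. (2020), and a truncation of large coordinates, as in Zhang (2024). The perturbation is carried out in weighted $L^q$ norms.

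Consider a model in $\mathcal S(n,d,\lambda,P)$. Assume that $\varepsilon=\sqrt{\log n/d}$ is below a small constant, which forces $n$ to be large. Call an event *likely* if it fails with probability at most $n^{-20}$. In each use, the exponent 20 can be increased by changing constants. We do so when taking polynomially large union bounds.

**Norms.** For $x\in\mathbb C^n$ let

$$\|x\|_{(q)}=\Big(\sum_jd_j\,\big|x_j/\sqrt{d_j}\big|^q\Big)^{1/q},\qquad \|x\|_{(\infty)}=\max_j|x_j|/\sqrt{d_j},$$

with the same notation for operator norms. The case $q=2$ is the Euclidean norm. Both $\mathscr L$ and $\Pi$ contract all these norms. On vectors that are constant on blocks, $\mathscr L$ acts as $\mathscr D^{1/2}T\mathscr D^{-1/2}$. Allowing a factor two for complex vectors,

$$\|\mathscr L^+\|_{(q)}\le2\|T^{-1}\|_{L^q(\pi)}. \tag{B.1}$$

Rows of $\mathscr W$ in the same block are equal. Hence, for $i\in V_a$,

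$$\mathscr W_{ij}\le d_j/n_a,\qquad |(\mathscr Lx)_i|\le\|\mathscr Lx\|/\sqrt{n_a}. \tag{B.2}$$

**Concentration.** Put $\tilde L=\mathscr D^{-1/2}W\mathscr D^{-1/2}$, and let $\mathcal E$ be the event

$$\max_j|D_j/d_j-1|\le C\varepsilon,\qquad \|\tilde L-\mathscr L\|\le C\varepsilon.$$

This event is likely. The first bound follows from Bernstein's inequality. For the second, use the matrix Bernstein inequality [Tropp (2012)]: independent centered symmetric $n\times n$ matrices $A_e$ with $\|A_e\|\le R$ and $\|\sum\mathbb EA_e^2\|\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum A_e\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

With one summand for each possible edge, $R=v=1/d$. The diagonal of $\mathscr L$ adds at most $1/d$.

On $\mathcal E$, each entry of $L$ is $1+O(\varepsilon)$ times the corresponding nonnegative entry of $\tilde L$. Consequently,

$$\|L-\mathscr L\|\le C\varepsilon,\qquad \|L\|_{(\infty)}\le C,\qquad \|L-\tilde L\|_{(\infty)}\le C\varepsilon,\qquad \|Le_i\|\le Cd^{-1/2}.$$

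**Deleting a node.** Fix $i$. Let $L'$ and $D_j'$ be the Laplacian and the degrees after all edges at $i$ are deleted. Let $\mathcal E_i$ be the event that $\|L'-\mathscr L\|\le C\varepsilon$ and $|D_j'/d_j-1|\le C\varepsilon$ for all $j\ne i$. It is independent of row $i$ of $W$. For a suitable constant it contains $\mathcal E$, because the deleted row has norm $O(d^{-1/2})$ and the other degrees change by at most one. On $\mathcal E_i$, for $2\le q<\infty$,

$$\|L'\|_{(\infty)}\le C,\qquad \|L'-\mathscr L\|_{(q)}\le C\varepsilon^{2/q},\qquad \|L'x\|_{(\infty)}\le Cd^{-2/q}\|x\|_{(q)}. \tag{B.3}$$

The first bound is a row sum, and the second is Riesz–Thorin interpolation. For the third, put $f=\mathscr D^{-1/2}x$. For $j\neq i$, Jensen's inequality gives

$$\Big(\frac1{D_j'}\sum_{l\ne i}W_{jl}|f_l|\Big)^q\le\frac1{D_j'}\sum_l|f_l|^q\le\frac C{d^2}\|x\|_{(q)}^q.$$

The third bound also holds for $\mathscr L$, by the same argument.

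Define two seminorms,

$$r_i(x)=\Big(\frac1d\sum_jW_{ij}\frac{|x_j|^2}{d_j}\Big)^{1/2},\qquad N_i(x)=\big|((\tilde L-\mathscr L)x)_i\big|+r_i(x).$$

On $\mathcal E$, let $\ell=Le_i$. Let $S$ be diagonal, with $S_{ii}=1$ and $S_{jj}=\sqrt{D_j'/D_j}$ for $j\ne i$. Then

$$L-L'=e_i\ell^T+\ell e_i^T+SL'(S-I)+(S-I)L'.$$

Since $0\le1-S_{jj}\le W_{ij}/D_j$, it follows that

$$\|(L-L')x\|\le|(Lx)_i|+Cd^{-1/2}|x_i|+Cr_i(x)+Cr_i(L'x). \tag{B.4}$$

**Lemma B.1.** *Fix $i\in V_a$, $x\in\mathbb C^n$ and $t>0$. It is likely that*

$$N_i(x)\le\frac{C\varepsilon\|x\|}{\sqrt{n_a}}+\frac{Ct\log n}{\sqrt d}+J.$$

*Here $J\ge0$ is a random variable that vanishes if $\|x\|_{(\infty)}\le t$. For $2\le q<\infty$,*

$$\mathbb EJ\le\frac{4t^{1-q}\|x\|_{(q)}^q}{n_a\sqrt d}.$$

*Proof.* Put $f=\mathscr D^{-1/2}x$. The coordinates with $|f_j|>t$ contribute at most

$$J=2d^{-1/2}\sum_j(W_{ij}+\mathscr W_{ij})|f_j|\,1\{|f_j|>t\}$$

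to $N_i(x)$, and (B.2) gives the bound on $\mathbb EJ$. For the other coordinates, (B.2) gives $v:=\sum_j\mathscr W_{ij}|f_j|^2\le\|x\|^2/n_a$. By Bernstein's inequality, the following bounds on sums over these coordinates are likely:

$$\Big|\sum_j(W_{ij}-\mathscr W_{ij})f_j\Big|\le C\big(\sqrt{v\log n}+t\log n\big),\qquad \sum_jW_{ij}|f_j|^2\le C(v+t^2\log n).$$

The deterministic term $j=i$ is at most $t$ and is included. These bounds give the claim. ∎

**Resolvents.** Suppose that $\kappa\ge1$ bounds both $\|\mathscr L^+\|$ and $\|\mathscr L^+\|_{(q)}$. For complex $z$ with $|z|=1/(2\kappa)$,

$$(z-\mathscr L)^{-1}=z^{-1}(I-\Pi)-\sum_{m\ge0}z^m(\mathscr L^+)^{m+1}. \tag{B.5}$$

In both norms, $(z-\mathscr L)^{-1}$ is bounded by $6\kappa$. Hence $\mathscr L(z-\mathscr L)^{-1}=z(z-\mathscr L)^{-1}-I$ is bounded by $4$.

**Lemma B.2.** *Fix $2\le q<\infty$ and $0<\eta\le1$. There are $c,C>0$, depending only on $q$ and $\eta$, with the following property. Suppose that $\kappa$ is as above and $\delta:=\kappa\varepsilon^{2/q}\le c$. For $i\in V_a$ and any block $b$, put $\theta=\eta(1+n_b/n_a)$. Then*

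$$\mathbb E\,1_{\mathcal E}\Big(\big|(\hat\Pi\mathbf 1_b-\tilde L\mathscr L^+\mathbf 1_b)_i\big|-\theta\Big)_+\le C\frac{n_b}{n_a}(\kappa\varepsilon)^{2q}+n^{-10}, \tag{B.6}$$

$$\mathbb E\,1_{\mathcal E}\Big(\big|(\tilde L\mathscr L^+\mathbf 1_b-\mathbf 1_b)_i\big|-\theta\Big)_+\le C\frac{n_b}{n_a}\kappa^q\varepsilon^{2q-2}+n^{-10}. \tag{B.7}$$

*If also $\kappa^2\varepsilon^2(P/d)^{1/q}\le c$, both right sides can be replaced by $n^{-10}$.*

*Proof.* Note that $\kappa\varepsilon\le\delta$. Put $u=\mathbf 1_b/\sqrt{n_b}$, so that

$$\|u\|=1,\qquad \|u\|_{(q)}\le(n_bd)^{1/q-1/2},\qquad \|u\|_{(\infty)}\le(n_bd)^{-1/2},\qquad |u_i|\le n_a^{-1/2}.$$

For $|z|=1/(2\kappa)$, define

$$w=(z-L)^{-1}u,\qquad w'=(z-L')^{-1}u,\qquad w^0=(z-\mathscr L)^{-1}u.$$

A Neumann series bounds $\|(z-L)^{-1}\|$ by $12\kappa$ on $\mathcal E$. By (B.3), it also bounds $(z-L')^{-1}$ by $12\kappa$ in both norms on $\mathcal E_i$.

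On $\mathcal E$, Weyl's inequality shows that exactly $k$ eigenvalues of $L$ lie outside the circle $|z|=1/(2\kappa)$. The average of $\mu/(z-\mu)$ over this circle is $-1$ for $\mu$ outside and $0$ for $\mu$ inside. Together with (B.5), this gives

$$\hat\Pi u=-\operatorname{avg}_zLw,\qquad \mathscr L^+u=-\operatorname{avg}_zw^0. \tag{B.8}$$

Fix $z$. We compare $(Lw)_i$ with $(\tilde Lw^0)_i$.

*Step 1: removing the dependence on row $i$.* On $\mathcal E_i$, put $y_j=w_j'\sqrt{d_j/(D_j'+1)}$ for $j\ne i$, and $y_i=w_i'$. Let $x=y-w^0$. These vectors do not depend on row $i$. We have $|y_j-w_j'|\le C\varepsilon|w_j'|$ and

$$w'-w^0=(z-\mathscr L)^{-1}(L'-\mathscr L)w'.$$

The resolvent bounds give $\|\mathscr Lx\|\le C\delta$ and $\|\mathscr Ly\|\le C$. They also show that each vector $v$ in $\mathcal V=\{x,\ \delta y,\ \delta w',\ \delta L'w'\}$ satisfies

$$\|v\|\le C\kappa\delta,\qquad \|v\|_{(q)}\le C\kappa\delta\|u\|_{(q)}. \tag{B.9}$$

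Applying the last bound in (B.3) to $zw'=u+L'w'$ and $zw^0=u+\mathscr Lw^0$ gives

$$\|v\|_{(\infty)}\le\frac{C\kappa^2\big(1+(P/d)^{1/q}\big)}{\sqrt{n_bd}}\qquad\text{for }v\in\mathcal V\cup\{w^0\}. \tag{B.10}$$

*Step 2: a deterministic comparison.* Work on $\mathcal E$. Every neighbor $j$ of $i$ has $D_j=D_j'+1$, so $(Lw')_i=\sqrt{d_i/D_i}\,(\tilde Ly)_i$. By (B.2),

$$|(Lw')_i|\le Cn_a^{-1/2}+CN_i(y),$$

$$|(Lw')_i-(\tilde Lw^0)_i|\le C\delta n_a^{-1/2}+N_i(x)+C\varepsilon N_i(y).$$

Next, $w-w'=(z-L)^{-1}(L-L')w'$, $\kappa\|\ell\|\le C\delta$ and $|w_i'|=2\kappa|u_i|$. Hence (B.4) gives

$$|\ell^T(w-w')|\le C\delta\big(n_a^{-1/2}+N_i(y)+N_i(w')+N_i(L'w')\big).$$

Combining these bounds,

$$|(Lw)_i-(\tilde Lw^0)_i|\le C\delta n_a^{-1/2}+C\sum_{v\in\mathcal V}N_i(v). \tag{B.11}$$

*Step 3: revealing row $i$.* Condition on all other edges. Apply Lemma B.1 to each $v\in\mathcal V$ with $t=\eta_1\sqrt{d/n_b}/\log n$, where $\eta_1$ is a small multiple of $\eta$. On $\mathcal E$, outside an event of probability at most $4n^{-20}$,

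$$\sqrt{n_b}\,|(Lw)_i-(\tilde Lw^0)_i|\le C\delta\sqrt{n_b/n_a}+C\eta_1+C\sqrt{n_b}\sum_{v\in\mathcal V}J_v.$$

The first two terms sum to at most $\theta$ when $c$ and $\eta_1$ are small. By (B.9),

$$\sqrt{n_b}\,\mathbb E\,1_{\mathcal E_i}J_v\le C\frac{n_b}{n_a}(\kappa\delta)^q\varepsilon^{2q-2}=C\frac{n_b}{n_a}(\kappa\varepsilon)^{2q}.$$

On $\mathcal E$, the left side of (B.11) is always at most $C\kappa\le C\sqrt n$. The exceptional event therefore contributes at most $n^{-10}$. Averaging over $z$, with (B.8) and Jensen's inequality, proves (B.6).

For (B.7), apply Lemma B.1 with the same $t$ to $v=\mathscr L^+u$. This vector satisfies $(\tilde L-\mathscr L)v=\tilde L\mathscr L^+u-u$, $\|v\|\le\kappa$ and $\|v\|_{(q)}\le\kappa\|u\|_{(q)}$. The same calculation gives (B.7). By (B.8), this $v$ also satisfies (B.10).

Finally, the additional assumption makes the right side of (B.10) at most $t$. All the variables $J_v$ then vanish. ∎

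Interpolation gives no small factor when $q=\infty$. The next lemma replaces it in that case.

**Lemma B.3.** *Suppose that $\kappa\ge1$ bounds $\|\mathscr L^+\|$ and $\|\mathscr L^+\|_{(\infty)}$, and that $\kappa^2\varepsilon\le c$. For fixed $u$ and $|z|=1/(2\kappa)$, it is likely that $\|(z-L)^{-1}u\|_{(\infty)}\le12\kappa\|u\|_{(\infty)}$.*

*Proof.* Work on $\mathcal E$. Put $w=(z-L)^{-1}u$ and $h=\|w\|_{(\infty)}$. Fix $i$ and put $w'=(z-L')^{-1}u$. By (B.4),

$$\|w-w'\|\le12\kappa\|(L-L')w\|\le C\kappa\sqrt{d_i}\,h.$$

Choose a decomposition $w'=x+y$ that minimizes $\sqrt{d_i}\|x\|_{(\infty)}+\|y\|$. It can be chosen on $\mathcal E_i$ without reference to row $i$. Bernstein's inequality for $x$ and the spectral norm bound for $y$ show that it is likely that

$$\big|((\tilde L-\mathscr L)w')_i\big|\le C\varepsilon\big(\sqrt{d_i}\|x\|_{(\infty)}+\|y\|\big)\le C\varepsilon\big(\sqrt{d_i}\,h+\|w-w'\|\big).$$

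The second inequality compares the minimizer with the decomposition $w'=w+(w'-w)$. It follows that $|((\tilde L-\mathscr L)w)_i|\le C\kappa\varepsilon\sqrt{d_i}\,h$.

A union bound over $i$ gives $\|(L-\mathscr L)w\|_{(\infty)}\le C\kappa\varepsilon h$. Since $w=(z-\mathscr L)^{-1}(u+(L-\mathscr L)w)$, we obtain $h\le6\kappa\|u\|_{(\infty)}+C\kappa^2\varepsilon h$. The last term is at most $h/2$. ∎

## Appendix C: Proofs of the upper bounds

A partition into clusters $A$ has the matrix $Y=\sum_A\mathbf 1_A\mathbf 1_A^T/|A|\in\mathcal Y$. Its $k$-means objective is $k-\operatorname{tr}(\hat\Pi Y)$. The next lemma splits the noise into tangent and normal parts at $\Pi$, as in analyses of the Peng–Wei relaxation [Giraud and Verzelen (2019)].

**Lemma C.1.** *Let $G=G_0+\Delta$ be a sum of symmetric matrices with $G_0=\Pi G_0\Pi\succeq\mu\Pi$, $\mu>0$ and $\|\Delta\|\le\mu/8$. For $i\in V_a$ put*

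$$e_{ib}=\Big(|(\Delta\mathbf 1_b)_i|-\frac\mu{32}\Big(1+\frac{n_b}{n_a}\Big)\Big)_+.$$

*If $Y\in\mathcal Y$ and $\operatorname{tr}(GY)\ge\operatorname{tr}(G\Pi)$, then*

$$\rho:=k-\operatorname{tr}(\Pi Y)\le\frac4\mu\sum_{i,b}\frac{e_{ib}}{n_b}.$$

*If all $e_{ib}$ vanish, then $Y=\Pi$. If $Y$ comes from a partition, then $\operatorname{err}\le4P\rho$.*

*Proof.* Put $Q=I-\Pi$ and $F=\Delta\Pi$. Since $Y$ is stochastic, $0\preceq Y\preceq I$. Thus $\Pi-\Pi Y\Pi$ and $QYQ$ are positive semidefinite, with traces $\rho$ and at most $\rho$, respectively. Expanding,

$$\begin{aligned}0\le\operatorname{tr}G(Y-\Pi)&=-\operatorname{tr}(G_0-\Delta)(\Pi-\Pi Y\Pi)+\operatorname{tr}(\Delta QYQ)+2\operatorname{tr}F(Y-\Pi)\\&\le-\tfrac34\mu\rho+2\sum_{i,j}(F_{ij}-F_{ii})Y_{ij}.\end{aligned}$$

For $j\in V_b$, we have $F_{ij}=(\Delta\mathbf 1_b)_i/n_b$. Pairs in the same block therefore contribute nothing. For $i\in V_a$ and $j\in V_b$ with $a\ne b$,

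$$|F_{ij}-F_{ii}|\le\frac\mu{32}\Big(\frac3{n_a}+\frac1{n_b}\Big)+\frac{e_{ib}}{n_b}+\frac{e_{ia}}{n_a}.$$

Over these pairs, both $Y_{ij}/n_a$ and $Y_{ij}/n_b$ sum to $\rho$. Each row of $Y$ sums to one, so $0\le-\mu\rho/2+2\sum_{i,b}e_{ib}/n_b$. This is the first claim. If $\rho=0$, then $QYQ=0$ and $\Pi Y\Pi=\Pi$, which forces $Y=\Pi$.

Now let $Y$ come from a partition. For each pair $(a,A)$, put $x=|V_a\cap A|/n_a$ and $y=|V_a\cap A|/|A|$. Summing over pairs gives $\sum x(1-y)=\rho$ and $\sum y(1-x)\le\rho$. The pairs with $x,y>1/2$ form a matching. Every other pair satisfies $x\le2x(1-y)+2y(1-x)$. At most $4P\rho$ nodes therefore lie outside the matched intersections. ∎

**Proof of Theorem 3.2.** We may take $\kappa=C(q)/\gamma$ in Lemma B.2. For $q=2$, this follows from $\|\mathscr L^+\|\le1/\lambda$. For $q>2$, it follows from Theorem 2.1 and (B.1), since $\psi(q)>0$. The assumption $d\gamma^q\ge C\log n$ makes $\delta$ small. On $\mathcal E$, the resolvent bounds give

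$$\|\hat\Pi-\Pi\|=\big\|\operatorname{avg}_z z\big[(z-L)^{-1}-(z-\mathscr L)^{-1}\big]\big\|\le C\kappa\varepsilon\le\tfrac18.$$

Apply Lemma C.1 with $G=\hat\Pi$, $G_0=\Pi$ and $\mu=1$. Because $(\kappa\varepsilon)^{2q}=\delta^q\kappa^q\varepsilon^{2q-2}$, Lemma B.2 with $\eta=1/64$ gives

$$\mathbb E\,1_{\mathcal E}\,e_{ib}\le C\frac{n_b}{n_a}\kappa^q\varepsilon^{2q-2}+2n^{-10}.$$

Summing over $i$ and $b$,

$$\mathbb E\operatorname{err}\le CPk^2\kappa^q\varepsilon^{2q-2}+32n^{-7}+n\,\mathbb P(\mathcal E^c).$$

This proves part 1. Under the assumption of part 2, the last assertion of Lemma B.2 removes the first term. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.3.** For $i\in V_a$, we have $\lambda^2/n_a\le\|\mathscr Le_i\|^2\le1/d$. Thus $n_a\ge\lambda^2d\ge2$, and deleting one node leaves a blockmodel with the same $B$. Its population Laplacian, padded with zeros, is within $O(d^{-1/2})$ of $\mathscr L$. Its eigengap is therefore at least $\lambda-O(d^{-1/2})$.

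There is consequently a constant $\kappa$ that meets the norm assumptions of Lemma B.3 for the original model and for each model with one node deleted. In the first two cases of the theorem, this follows from Theorem 2.1 with $q=\infty$. In the last case, use Cramer's rule. The cofactors of a stochastic matrix have absolute value at most one, so an eigengap of at least $\lambda/2$ gives $\|T^{-1}\|_{L^\infty}\le k(2/\lambda)^k$.

Now follow the proof of Lemma B.2 with $q=2$ and this $\kappa$. Apply Lemma B.3 to the model without node $i$, and recall that $w_i'=u_i/z$. For each fixed $z$, this gives $\|w'\|_{(\infty)}\le C\kappa\|u\|_{(\infty)}$ on a likely event that does not depend on row $i$. Equation (B.5) gives the same bound for $w^0$.

On this event, the right side of (B.10) can be replaced by $C\kappa/\sqrt{n_bd}$. This is at most $t$ when $d/\log n$ is large enough. All the $J_v$ vanish, so (B.6) and (B.7) hold with right sides $n^{-10}$. The argument for part 2 of Theorem 3.2 now applies. ∎

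**Proof of Proposition 4.1.** Fix $i\in V_a$ and a block $b$. Put $u=\mathbf 1_b/\sqrt{n_b}$ and $x=L'u$. On $\mathcal E_i$,

$$\|x\|\le1,\qquad \|x-\mathscr Lu\|\le C\varepsilon,\qquad \|x\|_{(\infty)}\le C/\sqrt{n_bd}.$$

By (B.2) and Lemma B.1 with $t=C/\sqrt{n_bd}$, it is likely that

$$|(\tilde Lx)_i-(\mathscr L^2u)_i|\le C\varepsilon\big(n_a^{-1/2}+n_b^{-1/2}\big).$$

All entries are nonnegative, so on $\mathcal E$ we have $(L^2u)_i=(1+O(\varepsilon))(\tilde Lx)_i+\|\ell\|^2u_i$. Also $(\mathscr L^2u)_i\le n_a^{-1/2}$. Therefore

$$\big|((L^2-\mathscr L^2)\mathbf 1_b)_i\big|\le C\varepsilon(1+n_b/n_a).$$

Take a union bound over $i$ and $b$, and note that $\|L^2-\mathscr L^2\|\le C\varepsilon$ on $\mathcal E$. Since $\varepsilon\le c\lambda^2$, Lemma C.1 applies with $G=L^2$, $G_0=\mathscr L^2$ and $\mu=\lambda^2$, and all $e_{ib}$ vanish. ∎

## Appendix D: Proof of Theorem 3.1

All constants in this appendix depend only on $q$.

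**The model.** For the class $\mathcal S$, use the first chain of Lemma 2.1 with $\sigma=\lambda/\psi(q)$. For $\mathcal S^+$, use the second chain with $\sigma=1$. In both cases, $\nu:=d\sigma^2\asymp d\lambda^2$.

Put $H=4C_0+12$, and let $m$ be the least odd positive integer with $g^m\ge2H\nu$. Then $g^m\asymp\nu$ and $m=O(\log n)$. Create one block for each state, with

$$n_x=\lfloor P\pi_x/2\rfloor,\qquad B_{xy}=\frac{dP\pi_xT_{xy}}{2n_xn_y}.$$

Reversibility makes $B$ symmetric. If the constant in (3.1) is large enough, property 3 gives

$$P\pi_x\ge cP\sigma^2\nu^{-q}\ge2,\qquad B_{xy}\le\frac{8dT_{xy}}{P\pi_y}\le\frac{Cd\nu^q}P\le1.$$

The population degrees are $d_x=dP\pi_x/(2n_x)\in[d,2d]$. The Markov chain of this blockmodel is exactly $T$.

At least $P/2$ nodes remain. Divide them into at most $\lceil n/P\rceil$ blocks with sizes in $[P/4,P]$. Give each such block $o$ the internal probability $d/n_o$ and no external edges. These blocks only add eigenvalues equal to one. The model thus lies in the required class and has the stated number of blocks.

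Fix one of the added blocks $o$. On $\mathcal E$, the projection $\hat\Pi$ is a function of the block diagonal matrix $L$. Hence

$$(\hat\Pi\mathbf 1_o)_i=0\qquad\text{for }i\in V_a. \tag{D.1}$$

**Nodes displaced by one edge.** Extend $f=T^{-1}e_a$ by zero on the added blocks. For $i\in V_a$,

$$\xi_i:=(\tilde L\mathscr L^+\mathbf 1_a)_i=\frac1{d_a}\sum_jW_{ij}f_j.$$

Call $i\in V_a$ *marked* if it has a neighbor in $V_b$ and

$$\frac1{d_a}\sum_{j\notin V_a\cup V_b}W_{ij}|f_j|\le2C_0.$$

By property 2, $n_bB_{ab}=d_aT_{ab}\ge c\nu^{1-q}$. The first requirement therefore has probability at least $c\nu^{1-q}$. The second is independent of the first, and it has probability at least $1/2$ by property 1 and Markov's inequality.

The marking events of different nodes use disjoint edges. Also $n_a\ge cP$ and $P\nu^{1-q}\to\infty$. By Chebyshev's inequality, at least $cP\nu^{1-q}$ nodes are marked, with probability tending to one.

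On $\mathcal E$, neighbors in $V_a$ contribute at most $2C_0$ to $\xi_i$. Each neighbor in $V_b$ contributes at most $-g^m/(2d\sigma^2)\le-H$. Every marked node therefore has $\xi_i\le-12$.

**The remainder.** Apply (B.6) with both blocks equal to $a$, with $\eta=1$, and with the exponent $q'=\max(2,q-1/2)<q$. We may take $\kappa=C/\sigma$. For $q'=2$, this is the eigengap bound. Otherwise $\sigma=1$, and it follows from Theorem 2.1 because $\psi(q')<\psi(q)$. In either case, $\kappa\varepsilon^{2/q'}\to0$.

On $\mathcal E$, the expected number of $i\in V_a$ with $|(\hat\Pi\mathbf 1_a)_i-\xi_i|>3$ is then at most

$$CP(\log n/\nu)^{q'}+n^{-9}=o(P\nu^{1-q}).$$

The last step uses (3.1), which gives

$$(\log n)^{q'}\nu^{q-1-q'}\le(\log n)^{q'}\nu^{-1/2}\le C(\log n)^{q'-q}\to0.$$

Put $M=\lceil cP\nu^{1-q}\rceil$ with $c$ small enough, and note that $M=o(P)$. By Markov's inequality, with probability tending to one there is a set $U\subset V_a$ of $2M$ nodes such that

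$$(\hat\Pi\mathbf 1_a)_i\le-9\qquad\text{for }i\in U. \tag{D.2}$$

**Stable partitions.** Suppose that (D.1) and (D.2) hold and that some stable partition has $\operatorname{err}\le M$. Let $A$ and $O$ be the clusters matched to $V_a$ and $V_o$. Then

$$\|\mathbf 1_A-\mathbf 1_a\|^2\le M,\qquad \|\mathbf 1_O-\mathbf 1_o\|^2\le M,\qquad |U\cap A|\ge M,$$

and $|A|/|O|\le3$ for large $n$.

The inner product of row $i$ with the mean of $A$ is $(\hat\Pi\mathbf 1_A)_i/|A|$, and likewise for $O$. The mean of $O$ has squared norm at most $1/|O|$. Stability therefore implies

$$(\hat\Pi\mathbf 1_A)_i\ge\frac{|A|}{|O|}\Big((\hat\Pi\mathbf 1_O)_i-\frac12\Big)\qquad\text{for }i\in A.$$

Average this inequality over $U\cap A$. By the Cauchy–Schwarz inequality, the averages of $\hat\Pi(\mathbf 1_A-\mathbf 1_a)$ and $\hat\Pi(\mathbf 1_O-\mathbf 1_o)$ over that set have absolute value at most one. By (D.2), the left side averages to at most $-8$. By (D.1), the right side averages to at least $-9/2$. This is a contradiction, so every stable partition has $\operatorname{err}>M$. ∎

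## References

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* **48** 1452–1474.

Davies, E. B., Simon, B. and Taylor, M. (1988). $L^p$ spectral theory of Kleinian groups. *J. Funct. Anal.* **78** 116–136.

Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed $K$-means. *Math. Stat. Learn.* **1** 317–374.

Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborová, L. and Zhang, P. (2013). Spectral redemption in clustering sparse networks. *Proc. Natl. Acad. Sci. USA* **110** 20935–20940.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43** 215–237.

Lei, L. (2019). Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

Liskevich, V. A. and Perelmuter, M. A. (1995). Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* **123** 1097–1104.

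Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Mao, X. and Zhang, J. (2023). On the power of SVD in the stochastic block model. *Advances in Neural Information Processing Systems* **36**.

Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* **49** 1925–1998.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Peng, J. and Wei, Y. (2007). Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.* **18** 186–205.

Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *Advances in Neural Information Processing Systems* **26**.

Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* **39** 1878–1915.

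Su, L., Wang, W. and Zhang, Y. (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Trans. Inform. Theory* **66** 324–338.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Zhang, A. Y. (2024). Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
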